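# When One Contention Period Suffices for Elastic and Inelastic Traffic in WLANs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask how an access point should group its stations if it may divide time into $K$ random access phases, each with its own persistent probabilities. We consider a single cell of saturated stations, a collision channel with a fixed collision duration, and phases of freely adjustable length. Suppose that an idle slot lasts at most $\sigma^*\approx 3.92$ times as long as a collision, as it does in slotted Aloha and in the $p$-persistent model of IEEE 802.11. We prove that every achievable rate vector is then achieved by *polling* the $K-1$ stations with the largest packet rates and placing *all* other stations in *one* contention phase. Any schedule with two contention phases, such as one for elastic and one for inelastic traffic, can be strictly improved for all served stations at once. This gives the exact rate region for every $K$. For arbitrary utilities, including sigmoidal ones, it reduces the grouping decision to the choice of the polled stations. The constant $\sigma^*$ is sharp: above it, two contention phases beat one for every $K\ge2$ and all sufficiently large networks.**

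***Index Terms*—Wireless random access, station grouping, polling, rate region, network utility maximization, elastic and inelastic traffic.**

## I. INTRODUCTION

A wireless local area network (WLAN) can serve a station by polling it or by letting it contend. Polling wastes no airtime on collisions, but each polled station needs its own entry in the schedule. One contention period serves any number of stations, at the cost of idle slots and collisions. An access point (AP) with a short schedule must combine the two.

Cheung *et al.* [1] extended the network utility maximization (NUM) approach of [2] to a slotted Aloha cell that carries both *elastic* and *inelastic* traffic. There, and in the follow-up work [3], all stations contend under one vector of persistent probabilities. Since the resulting rate region is not convex, the AP can gain by alternating between several vectors. With two vectors, it is natural to give one to each traffic class, or to form two groups of equal load. In this paper, we ask whether either choice is right, and what the best use of $K$ vectors is.

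The region for one vector is well understood. For slotted Aloha, it is the capacity region of the collision channel without feedback [4]. Its complement is convex [5], and membership reduces to a scalar test [6]. The corresponding 802.11 region is log-convex [7] and also has a convex complement [8]. At the other extreme, one vector per station gives time division multiple access (TDMA).

Intermediate schedules have been studied mainly for the restricted access window of IEEE 802.11ah. This work includes throughput analysis of grouped stations [9], window lengths adapted to group sizes [10], and heuristics for heterogeneous demands [11]. Stations have also been assigned to fixed Aloha channels by game-theoretic methods [12]. To our knowledge, the optimal grouping for arbitrary demands and adjustable phase lengths has not been determined.

We determine it in the model of [8], which contains that of [1]. Let $\sigma$ be the ratio of the idle slot duration to the collision duration, and let $\sigma^*=3.9215\ldots$ be the positive root of

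$$\ln(1+\sigma)=\frac{2\sigma}{1+\sigma}. \tag{1}$$

For $\sigma\le\sigma^*$, it is optimal to poll the $K-1$ stations with the largest packet rates and to let all others contend together (Theorem 1). Traffic classes, link capacities and success durations play no further role. Combining polling with contention is an old design, used for example by the 802.11 point coordination function. What we prove is its optimality over all $K$-phase schedules, for every rate vector.

The main step is an exchange inequality. Two contention groups can always be *merged* at a profit, provided that their single largest member is taken out and polled. This does not follow from the convexity results of [5], [8]. Those hold for every $\sigma$, whereas the inequality fails for every $\sigma>\sigma^*$ (Theorem 3).

Section II gives the model. Section III proves the exchange inequality and states the grouping algorithm. Section IV establishes when the algorithm is optimal and draws the consequences for NUM. Section V contains numerical examples, and Section VI concludes.

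## II. SYSTEM MODEL

An AP serves a set $\mathcal N=\{1,\dots,N\}$ of saturated stations, all of which interfere with each other. In each slot, station $i$ transmits independently with persistent probability $p_i$. The probabilities of an idle slot, a success of station $i$, and a collision are

$$P_0=\prod_{j}(1-p_j),\qquad P_i=p_i\prod_{j\ne i}(1-p_j),\qquad P_c=1-P_0-\sum_{i\in\mathcal N}P_i .$$

A collision lasts one time unit and an idle slot lasts $\sigma>0$. A success of station $i$ lasts $L_i>0$ and carries $c_i>0$ bits. As in [8], the *packet rate* of station $i$ is

$$f_i(\mathbf p)=\frac{P_i}{\sigma P_0+\sum_jL_jP_j+P_c}. \tag{2}$$

*Slotted Aloha* is the case $\sigma=L_1=\dots=L_N=1$, where $f_i=P_i$ as in [1]. In 802.11, $\sigma<1$.

A *schedule* with $K$ phases consists of lengths $\tau_k\ge0$ with $\sum_k\tau_k\le1$ and vectors $\mathbf p^1,\dots,\mathbf p^K\in[0,1]^N$. It delivers the packet rates $\sum_k\tau_k\mathbf f(\mathbf p^k)$. A station may be active in any number of phases. Phases are long compared with slots, so we neglect losses at their boundaries.

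A phase is a *contention phase* if at least two stations deliver a positive amount in it. It *polls* station $i$ if $p_i=1$ and all other probabilities are zero.

The *rate region* $\mathcal R_K$ is the set of $\mathbf z\ge\mathbf 0$ for which some schedule with $K$ phases delivers at least $\mathbf z$. For $K\ge N$, it is the TDMA region $\{\mathbf z\ge \mathbf 0:\mathbf L\cdot\mathbf z\le1\}$. We therefore assume $1\le K<N$. We write $z_{[1]}\ge\dots\ge z_{[N]}$ for the sorted entries of $\mathbf z$.

## III. RANDOM ACCESS WITH MULTIPLE PHASES

### A. NUM for Time-Shared Random Access

Station $i$ has a non-decreasing utility $U_i$ of its data rate $x_i=c_iz_i$. In [1], this utility is concave for elastic traffic and sigmoidal for inelastic traffic. We consider

$$\max_{\mathbf z\in\mathcal R_K}\ \sum_{i\in\mathcal N}U_i(c_iz_i)\qquad\text{s.t.}\quad x_i^{\min}\le c_iz_i\le x_i^{\max},\quad\forall i\in\mathcal N. \tag{3}$$

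For $K=1$ and slotted Aloha, this is the problem of [1]. Our task is to describe $\mathcal R_K$.

### B. Overhead of a Phase

Let $\mathbf a$ be a finite list of non-negative numbers, with sum $|\mathbf a|$ and elementary symmetric polynomials $e_k(\mathbf a)$. For $t>0$, we define $\Pi_{\mathbf a}(t)=\prod_i(1+a_i/t)$ and

$$E_{\mathbf a}(t)=(\sigma-1)t+t\,\Pi_{\mathbf a}(t)-|\mathbf a|=\sigma t+\sum_{k\ge2}e_k(\mathbf a)\,t^{1-k}. \tag{4}$$

The *overhead* of $\mathbf a$ is $\omega(\mathbf a)=\inf_{t>0}E_{\mathbf a}(t)$.

By (4), $\omega$ is symmetric, non-decreasing, positively homogeneous of degree one, and unaffected by zero entries. It does not increase when two entries are replaced by their sum. It is zero if $\mathbf a$ has at most one positive entry. Otherwise, $E_{\mathbf a}$ is strictly convex and tends to infinity at both ends, so it has a unique minimizer.

The first lemma restates the single-phase results of [6], [8].

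*Lemma 1:* A phase of length $\tau$ can deliver at least $\mathbf a\in\mathbb R_+^N$ if and only if $\tau\ge\mathbf L\cdot\mathbf a+\omega(\mathbf a)$.

*Proof:* Consider a phase with $\tau>0$ that delivers exactly $\mathbf d=\tau\mathbf f(\mathbf p)\ge\mathbf a$. If some $p_i=1$, then only station $i$ can succeed, so $\omega(\mathbf d)=0$ and $\tau\ge\mathbf L\cdot\mathbf d$.

Otherwise, let $y_i=p_i/(1-p_i)$. Then $P_i=y_iP_0$ and $P_c=P_0\sum_{k\ge2}e_k(\mathbf y)$. Let $t$ be $\tau P_0$ divided by the denominator of (2), which is the mean number of idle slots. We obtain

$$\mathbf d=t\mathbf y,\qquad \tau=\mathbf L\cdot\mathbf d+E_{\mathbf d}(t). \tag{5}$$

In both cases, necessity follows from the monotonicity of $\omega$.

Conversely, if $\mathbf a$ has at most one positive entry, polling suffices. Otherwise, let $t$ minimize $E_{\mathbf a}$ and set $p_i=a_i/(t+a_i)$. By (5), a phase of length $\mathbf L\cdot\mathbf a+\omega(\mathbf a)$ delivers $\mathbf a$. ∎

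Next, we show that no station needs more than one phase. Let $\mathbf z_{\mathcal G}=(z_i,\ i\in\mathcal G)$, and define

$$\Omega_K(\mathbf z)=\min\sum_{k=1}^K\omega(\mathbf z_{\mathcal G_k}),$$

where the minimum is over the partitions of $\mathcal N$ into $K$ possibly empty groups.

*Lemma 2:* For every $\sigma>0$, we have $\mathcal R_K=\{\mathbf z\ge\mathbf 0:\mathbf L\cdot\mathbf z+\Omega_K(\mathbf z)\le1\}$.

*Proof:* By Lemma 1, it suffices to show that $\sum_k\omega(\mathbf a^k)\ge\Omega_K(\mathbf z)$ whenever $\mathbf a^k\ge\mathbf 0$ and $\sum_k\mathbf a^k=\mathbf z$.

Fix $t_1,\dots,t_K>0$. By (4), $\sum_kE_{\mathbf a^k}(t_k)$ is affine in the split $(a_i^1,\dots,a_i^K)$ of any one station. We can therefore move all of $z_i$ into one phase without increasing this sum. Doing so for each station in turn gives $\sum_kE_{\mathbf a^k}(t_k)\ge\Omega_K(\mathbf z)$. Taking the infimum over $t_1,\dots,t_K$ proves the claim. ∎

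### C. Groups with Equal Demands

For real $m>0$ and $t>0$, we define

$$F(m,t)=(\sigma-1)t+t\,(1+1/t)^{m+1}-1,\qquad W(m)=\min_{t>0}F(m,t). \tag{6}$$

For integer $m$, the list $\mathbf 1_{m+1}$ of $m+1$ ones has overhead

$$\omega(\mathbf 1_{m+1})=W(m)-m. \tag{7}$$

Non-integer $m$ will represent groups with unequal demands.

We have $\partial_t^2F>0$, and $F\to\infty$ as $t\to0$ or $t\to\infty$. Hence, the minimizer $t(m)$ is unique and smooth, and $W'(m)=\partial_mF(m,t(m))$.

*Lemma 3:* If $\sigma\le\sigma^*$, then $mW'(m)<W(m)$ for all $m>0$, so $W(m)/m$ is strictly decreasing. If $\sigma>\sigma^*$, then $W(m)/m$ is strictly increasing for all sufficiently large $m$.

*Proof:* Let $t=t(m)$, and put

$$\ell=\ln(1+1/t),\qquad v=m\ell,\qquad r=\frac1{t\ell}=\frac{e^\ell-1}{\ell}>1,\qquad\gamma=t+1-\frac1\ell .$$

Let $q(v)=(1-e^{-v})/v$, which decreases strictly from $1$ to $0$. The condition $\partial_tF=0$ reads

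$$\sigma=1+(m/t-1)e^v=1+(vr-1)e^v. \tag{8}$$

Substituting (8) into (6) gives $W(m)=(m+1)e^v-1$. Also, $mW'(m)=(t+1)ve^v$. Therefore,

$$W(m)-mW'(m)=ve^v\,\big(q(v)-\gamma\big). \tag{9}$$

Let $v^*=\ln(1+\sigma^*)$. Equation (1) says that $q(v^*)=1/2$, which gives

$$\sigma^*=e^{v^*}-1=1+(v^*-1)e^{v^*}. \tag{10}$$

Since $q(\ln5)<1/2$, we have $\sigma^*<4$.

Next, note that $\gamma=\frac12+\frac12\coth\frac\ell2-\frac1\ell$. The standard bounds $1/x<\coth x\le1/x+x/3$ for $x>0$ give $\frac12<\gamma\le\frac12+\frac\ell{12}$. Thus,

$$r(1-\gamma)=\frac{e^\ell-1-\ell}{\ell^2}>\frac12+\frac\ell6+\frac{\ell^2}{72}\ge2\gamma^2 . \tag{11}$$

In particular, $\gamma<1$.

*Case I: $\sigma\le\sigma^*$.* By (9), we must show that $\gamma<q(v)$. Suppose instead that $\gamma\ge q(v)$.

If $v\ge v^*$, then (8) and (10) give $\sigma>1+(v-1)e^v\ge\sigma^*$, a contradiction.

Now let $v<v^*$ and write $q=q(v)$. By (11), $r>2\gamma^2/(1-\gamma)\ge2q^2/(1-q)$. Using $vqe^v=e^v-1$ in (8), we obtain

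$$\sigma>(e^v-1)\,\frac{3q-1}{1-q}. \tag{12}$$

To compare the right-hand side with $\sigma^*$, we define

$$\begin{aligned}\Phi(v)&=v\big[(e^v-1)(3q(v)-1)-\sigma^*(1-q(v))\big]\\&=(3-v)e^v-(\sigma^*-1)v+\sigma^*-6-(\sigma^*-3)e^{-v}.\end{aligned}$$

Then $\Phi(0)=\Phi'(0)=0$ and $\Phi(v^*)=0$. Moreover,

$$\Phi''(v)=e^{-v}\big[(1-v)e^{2v}-(\sigma^*-3)\big].$$

The function $(1-v)e^{2v}$ starts at $1>\sigma^*-3$, increases until $v=1/2$, and then decreases to $-\infty$. Hence, $\Phi''$ changes sign exactly once, from positive to negative, at some $v_0>0$.

It follows that $\Phi>0$ on $(0,v_0]$, so $v_0<v^*$. Concavity then gives $\Phi\ge0$ on $[v_0,v^*]$. Thus, (12) implies $\sigma>\sigma^*$, again a contradiction.

*Case II: $\sigma>\sigma^*$.* Let $m\to\infty$. The first equality in (8) forces $t\to\infty$, so $r\to1$ and $\gamma\to1/2$. By the second equality, $v$ is bounded and converges to the unique positive root $v_\sigma$ of $\sigma=1+(v-1)e^v$. By (10), $v_\sigma>v^*$, so $q(v_\sigma)<1/2$. Hence, (9) is negative for all sufficiently large $m$. ∎

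### D. Merging Two Phases

We can now prove the exchange inequality.

*Lemma 4:* Let $\sigma\le\sigma^*$. Let $\mathbf a=(a_1,\mathbf a')$ and $\mathbf b$ be non-negative lists, where $a_1$ is a largest entry of the two lists together. Then

$$\omega(\mathbf a',\mathbf b)\le\omega(\mathbf a)+\omega(\mathbf b). \tag{13}$$

The inequality is strict if $\mathbf a$ and $\mathbf b$ each have at least two positive entries.

*Proof:* If $\mathbf a'$ has no positive entry, (13) is an equality. If $\mathbf b$ has at most one positive entry, then $\omega(\mathbf a',\mathbf b)\le\omega(\mathbf a)$ by monotonicity.

In the remaining case, we scale so that $a_1=1$. All entries then lie in $[0,1]$. Let $s$ and $u$ minimize $E_{\mathbf a}$ and $E_{\mathbf b}$, respectively. We define real numbers $m>0$ and $n>-1$ by

$$\Pi_{\mathbf a'}(s)=(1+1/s)^m,\qquad\Pi_{\mathbf b}(u)=(1+1/u)^{n+1}.$$

It suffices to find $t>0$ with

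$$E_{(\mathbf a',\mathbf b)}(t)<E_{\mathbf a}(s)+E_{\mathbf b}(u). \tag{14}$$

*Case I: $n\le0$.* Here, $\beta=u(\Pi_{\mathbf b}(u)-1)$ lies in $(0,1]$. We take $t=s+u$. For any list $\mathbf d$, the function $t(\Pi_{\mathbf d}(t)-1)=\sum_{k\ge1}e_k(\mathbf d)t^{1-k}$ is non-increasing in $t$. Therefore, $t\,\Pi_{\mathbf b}(t)\le t+\beta$, and

$$(t+\beta)\big(\Pi_{\mathbf a'}(t)-1\big)\le(1+1/t)\,t\big(\Pi_{\mathbf a'}(t)-1\big)<(s+1)\big(\Pi_{\mathbf a'}(s)-1\big).$$

Combining these bounds, we have

$$t\,\Pi_{\mathbf a'}(t)\Pi_{\mathbf b}(t)<t+\beta+(s+1)\big(\Pi_{\mathbf a'}(s)-1\big)=s\,\Pi_{\mathbf a}(s)+u\,\Pi_{\mathbf b}(u)-1.$$

Since $t=s+u$ and $|\mathbf a'|=|\mathbf a|-1$, this is (14).

*Case II: $n>0$.* We first compare a single entry with a power. Let $d,\theta\in[0,1]$ satisfy $1+d/s=(1+1/s)^\theta$. The function $w\mapsto(1+w)^\theta-1-dw$ is concave and vanishes at $w=0$ and $w=1/s$. Hence, $1+d/t\le(1+1/t)^\theta$ for all $t\ge s$.

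We apply this to each entry of $\mathbf a'$, and with $u$ in place of $s$ to each entry of $\mathbf b$. Multiplying the bounds gives

$$\Pi_{\mathbf a'}(t)\Pi_{\mathbf b}(t)\le(1+1/t)^{m+n+1},\qquad\forall\,t\ge\max\{s,u\}.$$

For these $t$, (4) and (6) give

$$E_{(\mathbf a',\mathbf b)}(t)\le F(m+n,t)+2-|\mathbf a|-|\mathbf b|.$$

They also give $E_{\mathbf a}(s)=F(m,s)+1-|\mathbf a|$ and $E_{\mathbf b}(u)=F(n,u)+1-|\mathbf b|$. It therefore remains to find $t\ge\max\{s,u\}$ with

$$F(m+n,t)<F(m,s)+F(n,u). \tag{15}$$

This statement is symmetric in $(m,s)$ and $(n,u)$, so we may assume $s\ge u$. Let $t^*$ be the minimizer of $F(m+n,\cdot)$.

If $t^*\ge s$, we take $t=t^*$. Since $W(m)/m$ is strictly decreasing by Lemma 3, we have $W(m+n)<W(m)+W(n)$, which implies (15).

If $t^*<s$, we take $t=s$. The derivative

$$\partial_mF(m,t)=(t+1)\ln(1+1/t)\,(1+1/t)^m$$

is increasing in $m$. It is decreasing in $t$, because $(t+1)\ln(1+1/t)$ has derivative $\ln(1+1/t)-1/t<0$. Using Lemma 3 twice, we obtain

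$$\begin{aligned}F(m+n,s)-F(m,s)&\le n\,\partial_mF(m+n,t^*)=nW'(m+n)\\&<\frac{n\,W(m+n)}{m+n}<W(n)\le F(n,u),\end{aligned}$$

which is (15). ∎

### E. Centralized Algorithm for Grouping

Repeated use of Lemma 4 leads to Algorithm 1. It needs one sort and one scalar convex minimization.

---

**Algorithm 1** Schedule with $K$ Phases for Target Packet Rates.

1. **Input:** $\mathbf z$, $K$, $\sigma$, $\mathbf L$.
2. Let $\mathcal S$ be a set of $K-1$ stations with the largest $z_i$. Set $\mathcal G=\mathcal N\setminus\mathcal S$.
3. Poll each $i\in\mathcal S$ in a phase of length $L_iz_i$.
4. **If** $\mathbf z_{\mathcal G}$ has at most one positive entry, use the last phase to poll that station, if any.
5. **Else** find the minimizer $t$ of $E_{\mathbf z_{\mathcal G}}$. In the last phase, set $p_i=z_i/(t+z_i)$ for $i\in\mathcal G$ and $p_i=0$ for $i\in\mathcal S$.
6. Give the last phase the length $\sum_{i\in\mathcal G}L_iz_i+\omega(\mathbf z_{\mathcal G})$.
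7. **Output:** the schedule if its total length is at most one, and "infeasible" otherwise.

---

## IV. OPTIMALITY AND SUB-OPTIMALITY

### A. Optimality of One Contention Phase

*Theorem 1:* Let $0<\sigma\le\sigma^*$ and $1\le K<N$.

1) The rate region is

$$\mathcal R_K=\Big\{\mathbf z\ge\mathbf 0:\ \mathbf L\cdot\mathbf z+\omega\big(z_{[K]},\dots,z_{[N]}\big)\le1\Big\}, \tag{16}$$

and Algorithm 1 delivers every $\mathbf z\in\mathcal R_K$.

2) If a schedule with $K$ phases has at least two contention phases and delivers $\mathbf z$, then $\theta\mathbf z\in\mathcal R_K$ for some $\theta>1$.

*Proof:* For part 1, by Lemma 2, we must show that $\Omega_K(\mathbf z)=\omega(z_{[K]},\dots,z_{[N]})$. The partition used by Algorithm 1 attains this value.

We prove the lower bound by induction on $K$, the case $K=1$ being trivial. Take any partition into $K\ge2$ groups. Merge the group that contains $z_{[1]}$ with any other group, and delete $z_{[1]}$. By Lemma 4, the total overhead does not increase. We are left with a partition of $(z_{[2]},\dots,z_{[N]})$ into $K-1$ groups, to which the induction hypothesis applies.

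For part 2, let $\mathbf a$ and $\mathbf b$ be the vectors delivered in two contention phases. Deliver their largest entry in one polled phase, and all their remaining entries in one other phase. If a station appears in both lists, adding its two entries does not increase $\omega$. By Lemma 1 and the strict form of Lemma 4, the new schedule delivers $\mathbf z$ in total time $T<1$. Stretching all phases by the factor $1/T$ proves the claim. ∎

For slotted Aloha, $K<N$ and $\mathbf z>\mathbf 0$, the condition in (16) takes the form

$$\sum_{i<K}z_{[i]}+\min_{t>0}\ t\prod_{i\ge K}\Big(1+\frac{z_{[i]}}t\Big)\le1. \tag{17}$$

If each phase also costs a fixed switching time $\delta$, the same result applies with $1-K\delta$ in place of $1$ on the right-hand side.

Theorem 1 also extends the classical Aloha throughput $(1-1/N)^{N-1}$ to $K$ phases.

*Corollary 1:* Consider slotted Aloha, and let $n=N-K+1$. The largest $\eta$ such that every $\mathbf z\ge\mathbf 0$ with $|\mathbf z|\le\eta$ lies in $\mathcal R_K$ is

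$$\eta=\frac{N}{K-1+n^n/(n-1)^{n-1}}. \tag{18}$$

*Proof:* The mean $\bar z$ of the $n$ smallest entries is at most $|\mathbf z|/N$. The arithmetic-geometric mean inequality, applied to the product in (4), gives

$$\omega(z_{[K]},\dots,z_{[N]})\le\bar z\,\omega(\mathbf 1_n)\le\frac{|\mathbf z|}N\,\omega(\mathbf 1_n).$$

Both inequalities are equalities when all entries are equal. For $\sigma=1$, the minimizer for $\mathbf 1_n$ is $t=n-1$, so $\omega(\mathbf 1_n)=n^n/(n-1)^{n-1}-n$. Substituting into (16) gives (18). ∎

### B. Consequences for Utility Maximization

For a set $\mathcal S$ of $K-1$ stations, let $\mathrm{NUM}(\mathcal S)$ denote problem (3) with $\mathbf z\in\mathcal R_K$ replaced by

$$\mathbf z\ge\mathbf 0,\qquad\mathbf L\cdot\mathbf z+\omega(\mathbf z_{\mathcal N\setminus\mathcal S})\le1.$$

*Theorem 2:* Let $0<\sigma\le\sigma^*$.

1) For any utilities, the optimal value of (3) is the largest optimal value of $\mathrm{NUM}(\mathcal S)$ over all $\mathcal S$. If the stations form $J$ types, each with common $U_i,c_i,L_i$ and rate bounds, at most $\binom{K+J-2}{J-1}$ sets need to be examined.

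2) Suppose that the utilities are strictly increasing, and that an optimal $\mathbf z$ has $0<c_iz_i<x_i^{\max}$ for some $i$. Then every schedule with $K$ phases that delivers at least $\mathbf z$ has at most one contention phase.

3) For slotted Aloha with $U_i(x)=w_i\ln x$, $w_i>0$, and no rate bounds, it is optimal to poll a set $\mathcal S$ of $K-1$ stations with the largest weights. Station $i\in\mathcal S$ gets the time fraction $w_i/\sum_jw_j$. In the remaining time, station $i\notin\mathcal S$ contends with $p_i=w_i/\sum_{j\notin\mathcal S}w_j$.

*Proof:* By Lemma 1, the feasible set of each $\mathrm{NUM}(\mathcal S)$ lies in $\mathcal R_K$. By (16), these sets cover the feasible set of (3). With $J$ types, only the number of polled stations of each type matters. This proves part 1.

If part 2 failed, Theorem 1 would give $\theta\mathbf z\in\mathcal R_K$ for some $\theta>1$. We could then raise $z_i$ slightly and keep all other rates fixed, contradicting optimality.

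In part 3, $\mathcal R_K$ is compact and invariant under permutations of the stations, and the capacities only add a constant to the objective. By rearrangement, some optimal $\mathbf z$ is ordered like $\mathbf w$. By Theorem 1, we may therefore poll $\mathcal S$. With polled lengths $\tau_i$ and contention length $\tau_0$, the objective is, up to a constant,

$$\sum_{i\in\mathcal S}w_i\ln\tau_i+\Big(\sum_{i\notin\mathcal S}w_i\Big)\ln\tau_0+\sum_{i\notin\mathcal S}w_i\ln P_i(\mathbf p).$$

The first two terms are maximized by lengths proportional to their coefficients. The last term is maximized by the stated probabilities, as in [2] and [1, eq. (21)]. ∎

The experiments in [1] use one elastic and one inelastic station type. For such a network, part 1 leaves at most $K$ cases, indexed by the number of inelastic stations that are polled. Part 2 shows that, under its conditions, a contention phase for each class is never optimal.

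Theorem 2 settles the grouping, but it does not remove the non-concavity of sigmoidal utilities within $\mathrm{NUM}(\mathcal S)$. If every $U_i(e^y)$ is concave in $y$ and $\mathbf x^{\min}>\mathbf 0$, then $\mathrm{NUM}(\mathcal S)$ is a convex problem in $(\ln\mathbf z,\ln t)$, since (4) is a posynomial. This is the same log-convexity as in [7].

### C. Sub-optimality Beyond the Critical Ratio

*Theorem 3:* Let $\sigma>\sigma^*$. There is an integer $m_0$ such that the following holds for all $K\ge2$, all $N\ge K+2m_0$, and all $\mathbf L$. Some vector with equal entries lies in $\mathcal R_K$, but no schedule with $K$ phases and at most one contention phase delivers it. In particular, (16) is false.

*Proof:* By Lemma 3, there is an integer $m_0\ge1$ such that $W(m)/m$ is strictly increasing on $[m_0,\infty)$. Write $N-K=m+n$ with integers $m,n\ge m_0$. Then $W(m)+W(n)<W(m+n)$.

Let each station demand one packet. Poll $K-2$ stations, and split the others into groups of sizes $m+1$ and $n+1$. By (7), the overhead is $W(m)+W(n)-m-n$.

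Now consider a schedule with at most one contention phase. Each of its other phases serves at most one station. Hence, at least $N-K+1=m+n+1$ stations receive their entire demand in the contention phase. By Lemma 1 and (7), its overhead is at least $W(m+n)-m-n$, which is strictly larger.

Scaling the demands so that the first schedule has total length one completes the proof. ∎

## V. PERFORMANCE EVALUATION

The values in this section are evaluated directly from Lemma 1 for slotted Aloha. Consider two elastic stations that need four packets each and two inelastic stations that need one packet each. Table I lists the time required by several groupings.

A pair with demands $a_1,a_2$ needs time $(\sqrt{a_1}+\sqrt{a_2})^2$. The minimizers for the lists $(4,4,1,1)$, $(4,4,1)$ and $(4,1,1)$ are $t=(5+\sqrt{73})/2$, $t=2+2\sqrt3$ and $t=(1+\sqrt{33})/2$, respectively.

**TABLE I.** Time needed to deliver $(4,4,1,1)$ packets.

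| Policy | $K$ | Groups | Time |
|---|---|---|---|
| One common phase, as in [1] | 1 | $\{4,4,1,1\}$ | 22.57 |
| Poll an inelastic station | 2 | $\{1\},\{4,4,1\}$ | 20.39 |
| Separate the two classes | 2 | $\{4,4\},\{1,1\}$ | 20.00 |
| Balance the load | 2 | $\{4,1\},\{4,1\}$ | 18.00 |
| Algorithm 1 | 2 | $\{4\},\{4,1,1\}$ | **16.39** |
| TDMA | 4 | singletons | 10.00 |

Algorithm 1 supports rates that are 22% higher than class separation and about 10% higher than load balancing. The loss from class separation can be much larger. With demands $(1,1)$ in one class and $(\epsilon,\epsilon)$ in the other, separation needs time $4+4\epsilon$. The time needed by Algorithm 1 tends to $2$ as $\epsilon\to0$.

Balancing is sub-optimal even for identical stations. For $N=2K$, pairing the stations gives total throughput $1/2$, whereas (18) tends to $2/(1+e)\approx0.538$ as $K\to\infty$.

Adjustable phase lengths are essential. For four unit demands and $K=2$, Algorithm 1 needs time $1+6.75=7.75$, and two pairs need time $8$. If both phases must have the same length, the first grouping needs $13.5$, while the second still needs $8$.

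## VI. CONCLUSIONS

We determined the rate region of a saturated single-cell WLAN that time-shares $K$ vectors of persistent probabilities with adjustable phase lengths. When an idle slot lasts at most $\sigma^*\approx3.92$ collision durations, the AP should poll the $K-1$ stations with the largest packet rates and let all others contend together, whatever their traffic classes. This rule fails for every larger ratio. Our results concern average rates. Delay constraints and hidden terminals may still justify separate contention periods, and they lie outside our model.
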